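# OPTIMAL ADAPTIVE SCHEDULING UNDER UNKNOWN ERGODIC TRAFFIC: A DICHOTOMY FOR COMPETING QUEUES WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several packet streams share a slotted medium. Only prescribed sets of queues may transmit together, and transmissions fail independently with positive probability. A long-run average cost is to be minimized under average constraints, where the cost functions are nondecreasing and their sum grows linearly with the backlog. The arrivals are stationary and ergodic, and nothing else is known about them.

The worst-case price of this ignorance is shown to be zero or infinite, according to the conflict structure alone. If the schedules are the antichains of a rooted forest, one policy almost surely meets the constraints and attains the optimal cost of a fully informed controller, whenever the constraints are strictly feasible at finite cost. In every other network, each policy has unbounded average backlog under some arbitrarily light ergodic traffic for which an informed controller has arbitrarily small costs. Without channel noise, and for subcritical traffic, only disjoint unions of single-server systems admit an optimal adaptive policy for every cost.

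## 1. INTRODUCTION:

A controller must decide, slot after slot, which of several packet streams may use a noisy medium. Some streams, such as voice, come with bounds on their mean backlog or on the frequency of large backlogs. The others should suffer as little as these bounds allow. For two streams on one channel, with independent arrivals and a bound on the mean, Nain and Ross [16] found that a coin toss between the two priority orders is optimal. Shwartz and Makowski [19] tuned the coin by a stochastic approximation, and concluded that a controller ignorant of the statistics can do as well as one that knows them.

Their controller still relies on the arrivals being independent from slot to slot. Real traffic is correlated, and an informed controller can exploit the correlations to anticipate it. The question taken up here is in which systems the conclusion of [19] survives when the traffic is only known to be stationary and ergodic.

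Call a network *hierarchical* if its queues can be placed on a rooted forest so that a set of queues may transmit together exactly when none of them is an ancestor of another. The competing queues of [19] form the simplest example. For memoryless channels, and nondecreasing costs whose sum grows linearly, the results are as follows.

(i): In a hierarchical network with noisy channels, one policy is almost surely optimal for all ergodic arrival processes under which the constraints are strictly feasible at finite cost. The benchmark knows the law of the traffic and its infinite past. No mixing rate or further moment condition is needed.

(ii): In every other network, the 2×2 switch for instance, every policy has unbounded average backlog under some arbitrarily light traffic that an informed controller handles at arbitrarily small cost.

(iii): With noiseless channels and subcritical traffic, (i) holds for all costs exactly when the network is a disjoint union of systems of competing queues.

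The adaptive results that followed [19], such as [2, 11, 12, 14], assume independent arrivals or a finite Markov model. Neely [17] allows arbitrary traffic, but optimizes a time-average utility against a finite lookahead, with backlog as the price paid. Farias et al. [5] treat finite alphabets and finite memory. Ryabko and Hutter [18] treat bounded rewards and countable classes of environments, and leave open the search for necessary and sufficient conditions beyond countable classes. Adversarial arrivals have been studied through competitive analysis with extra capacity [8, 10]. For policies that see only which queues are empty, a contrast between three and four links on a line appears in [15]. None of these works contains (i), (ii) or (iii).

Several ideas are borrowed. Learning an ergodic source through countably many finite-memory rules goes back to [1, 7]. The pairing of a bandit algorithm with a learner for Lagrange multipliers is used in [9]. The two-stage input behind (ii) is of a kind familiar from online scheduling. The main difficulty here is that costs are unbounded, while a single decision may be felt for a time with infinite mean. It is met by a truncation of optimal policies (Lemma 7.2), and by showing that channel noise erases past decisions at a polynomial rate whose exponent does not depend on the traffic (Lemma 5.1).

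The model is given in Section 2, and hierarchical networks are described in Section 3. Section 4 presents the scheme and the main results. Stability estimates are derived in Section 5. Section 6 gives a lower bound on the cost, which Section 7 shows to be approached by finite rules. Statements (i), (ii) and (iii) are proved in Sections 8, 9 and 10.

As for notation, $I[\cdot]$ is an indicator, $|x|$ is the $\ell^1$ norm, and $[x]_0^\Lambda$ is the coordinatewise projection on $[0,\Lambda]$. Vector inequalities are coordinatewise. The letter $\kappa$ denotes a positive constant that may change from line to line and does not depend on the parameters being chosen in the argument at hand.

## 2. MODEL AND ASSUMPTIONS:

*The network*

There are $K$ queues. A *network* is a family $\mathcal U$ of subsets of $\{1,\dots,K\}$, called *schedules*, which contains all singletons and is closed under taking subsets. Schedules are identified with their indicator vectors. If $U(n)$ is the schedule used in slot $n$, the queue sizes satisfy $X(1)=0$ and

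$$X_k(n+1)=X_k(n)-I[X_k(n)>0]\,U_k(n)B_k(n)+A_k(n).\tag{2.1}$$

*The environment*

(R1): The arrivals $\{A(n),\,n\in\mathbb Z\}$ form a stationary ergodic sequence in $\mathbb N^K$.

(R2): The $B_k(n)$ are independent Bernoulli variables with means $\mu_k\in(0,1]$, independent of the arrivals.

An *environment* consists of the law of the arrivals and the vector $\mu$. It is *noisy* if $\mu_k<1$ for all $k$.

*Policies*

A *policy* selects $U(n)$, possibly at random, from the arrivals, queue sizes and schedules observed since time 1. An *informed policy* may also use the arrivals before time 1, and may be designed for the given environment.

*The constrained problem*

Let $c=(c_0,\dots,c_d)$ be cost functions, with $d\ge0$, and let $V_1,\dots,V_d>0$.

(R3): Each $c_i:\mathbb N^K\to[0,\infty)$ is nondecreasing, and $\kappa^{-1}|x|\le |c(x)|\le\kappa|x|$.

In [19], $c_0$ is the data backlog and $c_1$ the voice backlog. A tail constraint is obtained by adding a cost $I[x_k>b]$. Set

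$$\bar c(n):=\frac1n\sum_{t=1}^n c(X(t)),\qquad J_i(\pi):=\operatorname{ess\,sup}\ \limsup_n\bar c_i(n),\qquad J^E_i(\pi):=\limsup_n \mathbb E\,\bar c_i(n).$$

A finite vector $y$ is *attainable* if $J(\pi)\le y$ or $J^E(\pi)\le y$ for some informed policy $\pi$. The benchmark may thus use either criterion. The optimal cost is

$$J^*:=\inf\{y_0:\ y\text{ attainable},\ y_i\le V_i\text{ for }1\le i\le d\}.$$

The environment is *strictly feasible* if some attainable $y$ has $y_i<V_i$ for $1\le i\le d$. When $d=0$, this says only that $J^*<\infty$.

## 3. HIERARCHICAL NETWORKS:

The network is *hierarchical* if $\mathcal U$ is the family of antichains of a partial order $\preceq$ in which every *branch* $C_k:=\{j:j\preceq k\}$ is a chain. The corresponding conflict graphs are the trivially perfect graphs [6, 20].

A single chain is a system of *competing queues*. Two local links together with a broadcast that blocks both form another hierarchical network, as does any tree of nested frequency bands. The 2×2 switch, four links on a line, and three queues of which any two may transmit are not hierarchical.

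In a hierarchical network, the *priority rule* $f$ serves every non-empty queue that has no non-empty predecessor. It serves exactly one queue of each non-empty branch.

The next lemma is a form of the characterization in [20].

**Lemma 3.1.** *If the network is not hierarchical, there are a set $Q\notin\mathcal U$ and, for each $p\in Q$, a queue $p'$ such that*

(a): *$p'=p$ or $\{p,p'\}\notin\mathcal U$;*

(b): *$q\ne p'$ and $\{q,p'\}\in\mathcal U$ for all $q\in Q\setminus\{p\}$.*

**Proof:** If some minimal set outside $\mathcal U$ has at least three elements, take it for $Q$, with $p'=p$. Otherwise $\mathcal U$ consists of the independent sets of a graph. Let $\mathcal N(p)$ be the closed neighborhood of $p$. If adjacent $p,q$ have incomparable neighborhoods, take $Q=\{p,q\}$, $p'\in\mathcal N(p)\setminus\mathcal N(q)$ and $q'\in\mathcal N(q)\setminus\mathcal N(p)$.

In the remaining case, put $p\prec q$ if $\mathcal N(p)\supsetneq\mathcal N(q)$, or if these sets are equal and $p<q$. Distinct queues are then comparable exactly when they are adjacent. If $p_1,p_2\prec q$, then $p_2\in\mathcal N(q)\subseteq\mathcal N(p_1)$. Branches are therefore chains, and the network is hierarchical. Δ

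## 4. THE ADAPTIVE SCHEME AND THE MAIN RESULTS:

Assume for the construction that the network is hierarchical.

*Finite rules*

To *complete* a schedule is to delete its empty queues and then enlarge it, in a fixed way, to a maximal schedule of non-empty queues. A *deviation* is a slot in which the schedule differs from that of $f$.

A policy operating from time $s$ is *$M$-restrained* if it deviates in slot $t$ only when the following holds: each branch was empty at some time $t'\in[s,t]$ such that $[t',t)$ contains fewer than $M$ deviations.

A *finite rule* $e$ consists of positive integers $\ell,N,M$ and a finite table. An *execution* begun at time $s$ lasts $T_e:=\ell+N$ slots, and uses $f$ in the first $\ell$. In each later slot it forms a record, made of the arrivals in a fixed number of slots before $s+\ell$ and of all observations from $s+\ell$ on. It then uses the completion of the schedule that the table assigns to this record. It uses $f$ instead if the record is unavailable or not in the table, or if $M$-restraint from time $s+\ell$ forbids a deviation. There are countably many finite rules.

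An *expert* is a pair $(e,p)$ with $0\le p<T_e$. On a given interval of time, it executes $e$ from each $s\equiv p \pmod{T_e}$ for which the execution fits in the interval, and uses $f$ elsewhere. Fix an enumeration of the experts.

*The scheme*

Epoch $r=1,2,\dots$ consists of $r$ rounds of $r$ slots each, and ends with slot $n_r:=\sum_{i\le r}i^2$. Put $b_r:=\lceil\log(r+2)\rceil$. The choices available in epoch $r$ are $f$ and those among the first $b_r$ experts that have $M\le b_r$. One choice is followed throughout each round.

Let $y(j)$ be the average of $c(X(t))$ over round $j$, with each coordinate capped at $b_r^2$. Starting from $\lambda(1)=0$ and $\Lambda_1=1$, multipliers are generated in epoch $r$ by

$$\lambda_i(j+1)=\Big[\lambda_i(j)+\frac{\Lambda_r}{\sqrt r}\big(y_i(j)-V_i\big)\Big]_0^{\Lambda_r},\qquad 1\le i\le d.\tag{4.1}$$

This is the recursion of [19], now applied to multipliers. Let $\bar\lambda_r$ be the average of the multiplier over the first $n_r$ slots. Set $\Lambda_{r+1}=\Lambda_r+1$ if some coordinate of $\bar\lambda_r$ exceeds $\Lambda_r/2$, and $\Lambda_{r+1}=\Lambda_r$ otherwise.

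The choices are made by the bandit algorithm Exp3.P [3], restarted in each epoch with confidence parameter $(r+1)^{-2}$. With $w(j):=(1,\lambda(j))$, the loss reported to it is

$$\frac{w(j)\cdot y(j)}{(1+d\Lambda_r)b_r^2}\in[0,1].\tag{4.2}$$

The resulting policy is denoted by $\alpha$. It depends only on $\mathcal U$, $c$ and $V_1,\dots,V_d$.

**Theorem 4.1.** *Assume (R1)-(R3), and let the network be hierarchical. In every noisy, strictly feasible environment, almost surely under $\alpha$,*

$$\lim_n\bar c_0(n)=J^*\qquad\text{and}\qquad\limsup_n\bar c_i(n)\le V_i,\quad 1\le i\le d.$$

*If the network is a disjoint union of chains, then also $J_0^E(\alpha)=J^*$ and $J_i^E(\alpha)\le V_i$.*

**Proof:** See Section 8.

**Theorem 4.2.** *Assume (R2)-(R3), and let the network not be hierarchical. Fix $\mu\in(0,1]^K$, $\epsilon>0$ and a policy $\pi$, which may depend on $\mu$. There is a stationary ergodic arrival process with $\mathbb E|A(0)|^2\le\epsilon$ for which some informed policy has all its costs $J_i$ and $J_i^E$ at most $\epsilon$, whereas under $\pi$*

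$$\limsup_n\frac1n\sum_{t=1}^n|X(t)|=\infty\ \text{ a.s.}\qquad\text{and}\qquad\limsup_n\frac1n\sum_{t=1}^n\mathbb E|X(t)|=\infty .$$

**Proof:** See Section 9.

For small $\epsilon$ this environment is strictly feasible. Hence, for any costs satisfying (R3), *a policy that is optimal in all noisy, strictly feasible environments exists if and only if the network is hierarchical*. The noise assumption cannot be dropped.

**Theorem 4.3.** (a): *For a disjoint union of chains, Theorem 4.1 holds for all $\mu\in(0,1]^K$, provided the load $\sum_k\mathbb EA_k(0)/\mu_k$ of each chain is less than 1.*

(b): *For any other network, with $\mu_k=1$ for all $k$, there is a linear cost with $d=0$ for which no policy $\pi$ has $J_0(\pi)=J^*$ under all stationary ergodic arrivals with $\mathbb E|A(0)|<1$ and $J^*<\infty$.*

**Proof:** See Section 10.

These results settle existence. No rate of convergence or practical efficiency is claimed for $\alpha$. Constraints that can be met only with equality, which [19] allows in its setting, are not covered.

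## 5. STABILITY UNDER RESTRAINED POLICIES:

Give each packet of queue $k$ an independent geometric *size* with mean $1/\mu_k$, namely the number of attempts it needs, and serve each queue in order of arrival. Under any policy, this leaves the law of $(A,X,U)$ unchanged. The arrivals together with their sizes form the *input*, which is stationary and ergodic. From now on, all systems being compared are driven by the same input.

Let $S_k(n)$ be the total size arriving at queue $k$ in slot $n$, and let $Z_k(n)$ be its unfinished work. Then

$$Z_k(n+1)=(Z_k(n)-U_k(n))^++S_k(n),$$

and the following holds.

(P1): $X\le Z$, and $\mathbb EZ_k(n)=\mathbb EX_k(n)/\mu_k$ for a system started empty. If two systems satisfy $Z\le Z'$, then $X\le X'$. The inequality persists while the first uses the schedules of the second, completed or not.

From here through Section 8 the network is hierarchical. For a vector $z$, write $\hat z_k:=\sum_{j\in C_k}z_j$. Every policy satisfies

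$$\hat Z_k(n+1)\ge(\hat Z_k(n)-1)^++\hat S_k(n),\tag{5.1}$$

with equality when $f$ is used. Let $W_k(n)$ be Loynes' stationary solution [13] of (5.1) with equality. It is the increasing limit of the solutions started from zero in the remote past. Put $W:=1+\sum_kW_k$.

Assume for the rest of this section that $\mathbb EW<\infty$. Let $Y(n)$ be the state at time $n$, residual sizes included, of a system run under $f$ from an empty state sufficiently far in the past. It is characterized by $\hat Z_k(n)=W_k(n)$ for all $k$. The *excess* of any system is

$$\Gamma(n):=\max_k\big(\hat Z_k(n)-W_k(n)\big)^+ .$$

Each term of this maximum grows by at most one per slot. Under $f$ it does not grow, and if positive it falls by one whenever $W_k(n)=0$.

Call an interval *$b$-clearing* if every $W_k$ vanishes at least $b+1$ times in it. The preceding remarks give three more properties.

(P2): $|c(X(n))|\le\kappa\,(W(n)+\Gamma(n))$.

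(P3): If $\Gamma(s)\le b$, $[s,t)$ is $b$-clearing and $f$ is used on $[s,t)$, then each branch is empty at some time in $[s,t)$, and the state at $t$ is $Y(t)$. Any other system started by time $s$ has $\hat Z_k(t)\ge W_k(t)$ for all $k$.

(P4): Under an $M$-restrained policy, $\Gamma$ does not increase before the first deviation, and $\Gamma\le M$ ever after.

Let $\delta(b,m)$ be the probability that an interval of $m$ slots is not $b$-clearing.

**Lemma 5.1.** *If the environment is noisy and $\mathbb EW<\infty$, then $\delta(b,(b+1)m)\le\kappa(b+1)m^{-1/4}$. In particular,*

$$\lim_{m\to\infty}\delta(b,m)=0\quad\text{for every }b.\tag{5.2}$$

**Proof:** By a union bound, it suffices to show that the event $\{W_k(t)>0,\ 0\le t<m\}$ has probability at most $\kappa m^{-1/4}$. Let $\Sigma$ be the total size of the $\nu$ packets that arrive at $C_k$ in these slots. On the event, $W_k(m)=W_k(0)+\Sigma-m$.

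By Markov's inequality, the cases $W_k(0)>m/2$ and $W_k(m)>m^{1/4}$ have probability at most $\kappa m^{-1/4}$. In the remaining case,

$$\Sigma\ge m/2\qquad\text{and}\qquad 0\le W_k(0)+\Sigma-m\le m^{1/4}.$$

Given the arrivals and $W_k(0)$, the variable $\Sigma$ is a sum of $\nu$ independent geometric variables. If $\nu<\frac m4\min_j\mu_j$, its mean is below $m/4$, and the first condition has probability at most $\kappa/m$ by Chebyshev's inequality.

Otherwise, at least $\nu/K$ of the summands share one non-degenerate law. By the local limit theorem, every atom of $\Sigma$ then has mass at most $\kappa m^{-1/2}$. The second condition thus has probability at most $\kappa m^{-1/4}$. Δ

## 6. A LOWER BOUND FOR INFORMED POLICIES:

Let $H(n):=(A(t),\,t<n)$. The pair $(H(n),X(n))$ is a controlled Markov process with finitely many actions. Fix $w\in(0,\infty)^{d+1}$, and let $v_N(h,x)$ be the least expected total of $w\cdot c$ over $N$ slots from the state $(h,x)$. Set

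$$g(w):=\sup_N\frac1N\,\mathbb E\,v_N(H(0),0).$$

**Lemma 6.1.** *Under every informed policy, $\liminf_n w\cdot\bar c(n)\ge g(w)$ a.s. Every attainable $y$ satisfies $w\cdot y\ge g(w)$. If $g(w)<\infty$, then $\mathbb EW<\infty$.*

**Proof:** Define $v_N^L$ in the same way for the cost $c^L:=\min(w\cdot c,L)$. For a fixed schedule, the transition (2.1) is monotone in the state. Induction on the dynamic programming recursion therefore shows that $v^L_N$ is nondecreasing in $x$. It also shows that $v_N^L\uparrow v_N$ as $L\uparrow\infty$. With $\mathcal F_n$ the information of the informed controller at time $n$,

$$\mathbb E\Big[\sum_{t=n}^{n+N-1}c^L(X(t))\,\Big|\,\mathcal F_n\Big]\ge v_N^L(H(n),0).$$

Along each residue class of $n$ modulo $N$, these sums minus their conditional means are bounded martingale differences. The strong law for martingales and the ergodic theorem give

$$N\liminf_n w\cdot\bar c(n)\ge\mathbb Ev_N^L(H(0),0)\quad\text{a.s.}$$

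Letting $L\uparrow\infty$ proves the first claim. The second follows, through Fatou's lemma for the criterion $J^E$.

Finally, apply (5.1) and (P1) to the optimal $N$-slot policy. The solution of (5.1) with equality, started from zero, has average mean at most $\kappa g(w)$ over the first $N$ slots. Its mean increases to $\mathbb EW_k$, so $\mathbb EW_k\le\kappa g(w)$. Δ

In a strictly feasible environment, therefore, $g(w)<\infty$ for every positive $w$, and $\mathbb EW<\infty$.

## 7. FINITE RULES ATTAIN THE LOWER BOUND:

Throughout this section the environment is strictly feasible and satisfies (5.2). The first lemma says that a system with less work in every branch can be steered, with hindsight, onto the path of another.

**Lemma 7.1.** *Suppose two systems satisfy $\hat Z(s)\le\hat Z^*(s)$, and that by time $t$ the second has transmitted all the packets it held at time $s$. Then some sequence of schedules for the first system on $[s,t)$ leads to $Z(t)=Z^*(t)$.*

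**Proof:** Let $D:=Z-Z^*$. In each slot, consider every non-empty queue $k$ served by the second system. If $D_k\ge0$, the first system serves $k$. If $D_k<0$, it serves instead the minimal elements of $\{j\succ k:D_j>0\}$. The queues so chosen are non-empty and form an antichain. The only changes in $D$ are that each such negative $D_k$ rises by one, and that $D_j$ falls by one for each substitute $j$.

The inequality $\hat D\le0$ is preserved. Indeed, $\hat D_i$ can rise, by one, only if $C_i$ contains such a $k$ and no positive coordinate of $D$ after $k$. In that case $\hat D_i\le\hat D_k\le D_k<0$ before the slot.

Nonnegative coordinates of $D$ stay nonnegative. Moreover $D_k(s)\ge-Z_k^*(s)$, and the second system makes at least $Z_k^*(s)$ attempts at queue $k$. Hence $D(t)\ge0$. Together with $\hat D(t)\le0$, this gives $D(t)=0$. Δ

**Lemma 7.2.** *Fix a positive $w$ and $\epsilon>0$. There is an $M$ such that, for all large $N$, some deterministic $M$-restrained informed policy, started from $Y(0)$ and using completed schedules, satisfies*

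$$\mathbb E\sum_{t=0}^{N-1}w\cdot c(X(t))\le N(g(w)+\epsilon).$$

*Its decisions depend only on $H(0)$ and on the observations from time 0 on.*

**Proof:** Let the *ideal system* $(X^*,Z^*)$ start empty at time 0 and follow the optimal $N$-slot policy. Put $z(t):=|Z^*(t)|$, and write $\langle\xi\rangle:=N^{-1}\sum_{t<N}\mathbb E\xi(t)$. Then

$$\langle w\cdot c(X^*)\rangle\le g(w),\qquad\langle z\rangle\le\kappa,\tag{7.1}$$

uniformly in $N$.

**Step 1: The policy.** Fix integers $m<L$ and $R$. Starting from a time drawn uniformly in $\{0,\dots,L-1\}$, cut time into frames of $L$ slots, and keep those that end before $N$. Outside these frames, use $f$. Each frame is a *search* frame unless it is declared a *copy* frame.

In a search frame, use $f$ for the first $L-m$ slots. If every branch has been empty during these slots, make a *trial*, in which the last $m$ schedules are drawn independently and uniformly from $\mathcal U$. Otherwise continue with $f$.

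A trial *succeeds* if it ends with $Z\le Z^*$. The next $R$ frames are then copy frames, in which the schedules of the ideal system are used. All schedules are completed. By (P1), $Z\le Z^*$ throughout the copy frames.

This policy does not anticipate. For packets arriving from time 0 on, the $i$th attempt at a given queue has the same outcome in both systems. The controller can therefore replay the ideal system until the replay needs an outcome it has not seen. The inequality $Z(t)\le Z^*(t)$ holds exactly when the packets of $Y(0)$ have left and the replay reaches time $t$. Hence both the success of a trial and the schedules to be copied are observable.

The policy is $M'$-restrained with $M':=m+RL$, and $\Gamma=0$ at the start of each trial. Outside the copy frames there are three cases:

(a): Before the first trial, $\Gamma=0$.

(b): During a trial, and after a failed one until the next, $\Gamma\le m$.

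(c): After a run of copy frames until the next trial, $\Gamma\le\min(z,M')$, since $f$ preserves $\hat Z\le\hat Z^*$ by (5.1).

**Step 2: Most frames are copy frames.** Fix an integer $a$. Call a frame $[s,s+L)$ *good* if

- $z(s)\le a$ and $z(s+L)\le a$;
- its first $L-m$ slots are $\max(a,m)$-clearing;
- every queue with nonzero traffic receives more than $a$ packets in its last $m$ slots.

Let $\beta(a,m)$ be the probability that the last condition fails. By ergodicity, $\beta(a,m)\to0$ as $m\to\infty$. Goodness does not depend on the draws made in trials.

In a good search frame, (a)-(c) and (P3) show that a trial is made, and that it starts with $\hat Z\le\hat Z^*$. During the trial, the ideal system transmits all the packets it held at its start, for otherwise it would end with more than $a$ packets. By Lemma 7.1 and (P1), the trial succeeds with probability at least $|\mathcal U|^{-m}$, given the input, the position of the frames and the earlier draws.

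There are at most $1+N/(RL)$ successes. The expected number of good search frames is thus at most $|\mathcal U|^m(1+N/(RL))$. Let $\chi(t)$ indicate that $t$ is not in a copy frame. Averaging over the position of the frames and using (7.1) gives, as $N\to\infty$,

$$\langle\chi\rangle\le\frac\kappa a+\beta(a,m)+\delta(\max(a,m),L-m)+\frac{|\mathcal U|^m}R+o(1).\tag{7.2}$$

Next fix an integer $\ell$. In case (b), $\Gamma(t)>0$ requires either that $t$ be within $m+\ell$ slots of the start of a trial, or that $[t-\ell,t)$ not be $m$-clearing. Hence

$$\langle\Gamma\,I[\text{case (b)}]\rangle\le m\Big(\frac{m+\ell}L+\delta(m,\ell)\Big)+o(1).\tag{7.3}$$

Given a level $u\ge1$, choose $a,m,\ell,L,R$, in this order, so that for large $N$ the bound (7.2) is at most $\epsilon/u$ and (7.3) is at most $\epsilon$. Write $M(u)$ for the resulting $M'$.

**Step 3: Choice of the level.** In copy frames the cost is at most that of the ideal system. Elsewhere (P2) applies, and for any $u'>u$,

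$$\langle W\chi\rangle\le\epsilon+\mathbb E\big[W\,I[W>u]\big],$$

$$\langle\min(z,M(u))\,\chi\rangle\le\epsilon+\langle z\,I[u<z\le u']\rangle+\frac{\kappa M(u)}{u'}.$$

Choose $u_1$ with $\mathbb E[W\,I[W>u_1]]\le\epsilon$, and then $u_{i+1}>\max(u_i,M(u_i)/\epsilon)$ for $i\le\lceil1/\epsilon\rceil$. These levels do not depend on $N$, and the ranges $(u_i,u_{i+1}]$ are disjoint. By (7.1), for each $N$ some $i$ has $\langle z\,I[u_i<z\le u_{i+1}]\rangle\le\kappa\epsilon$.

For large $N$, the policy built for this $u_i$ has $\langle w\cdot c(X)\rangle\le g(w)+\kappa\epsilon$. It is $M$-restrained with $M:=\max_iM(u_i)$. Some fixed value of its random draws does at least as well. Rescaling $\epsilon$ completes the proof. Δ

A cost vector is now attached to each finite rule $e$, with parameters $\ell,N,M$. For a starting time $s$, charge each slot $t\in[s,s+T_e)$ as follows. If $t\ge s+\ell$ and $[s,s+\ell)$ is $M$-clearing, charge the cost vector that the rule incurs at $t$ when its state at $s+\ell$ is $Y(s+\ell)$. Otherwise charge $\kappa(W(t)+M)$ in every coordinate, with $\kappa$ as in (P2). Let $\Phi^e(s)$ be the total charge, and put

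$$y^e:=\mathbb E\,\Phi^e(0)/T_e .$$

The sequence $\Phi^e$ is a stationary, ergodic and integrable function of the input. By (P2)-(P4), it bounds the total cost of any execution begun at $s$ with $\Gamma(s)\le M$, once $s$ is large enough for the records to be available.

**Lemma 7.3.** *The inequality*

$$\inf_e\,w\cdot y^e\le w\cdot y\qquad\text{for all }w\ge0\tag{7.4}$$

*holds for every attainable $y$. Under any informed policy, it holds almost surely for all finite limit points $y$ of $\bar c(n)$.*

**Proof:** It suffices to show that $\inf_ew\cdot y^e\le g(w)$ for positive $w$. Lemma 6.1 then gives (7.4) for positive rational $w$, and any $w\ge0$ is a decreasing limit of such vectors.

Given $\epsilon$, take $M$ from Lemma 7.2. By (5.2), choose $\ell$ so that $W+M$ has integral at most $\epsilon$ over any event of probability at most $\delta(M,\ell)$. Then choose $N$ so large that Lemma 7.2 applies and $\ell(\mathbb EW+M)\le\epsilon N$.

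For each of the countably many observation histories from time 0, the policy of Lemma 7.2 is a measurable map of $H(0)$ into the finite set $\mathcal U$. Finitely many histories suffice, except on an event of arbitrarily small probability. Each of the corresponding maps agrees, outside another such event, with a finite table that reads finitely many coordinates of $H(0)$.

Some finite rule $e$ therefore reproduces the path of that policy from $Y(0)$ with probability arbitrarily close to one. Both have costs bounded by $\kappa(W+M)$, so their expected totals can be made to differ by at most $\epsilon$. Adding the other charges gives $w\cdot y^e\le g(w)+\kappa\epsilon$. Δ

## 8. CONVERGENCE OF THE ADAPTIVE SCHEME:

The following property of Exp3.P is used ([3], and [4], Section 6.8). Suppose there are $b$ choices and $r$ rounds, and the losses lie in $[0,1]$ and may depend on earlier choices. With confidence parameter $\gamma$, and with probability at least $1-\gamma$, the total loss incurred exceeds that of each fixed choice by at most $\kappa\sqrt{rb\log(rb/\gamma)}$.

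Two consequences of the ergodic theorem are also needed. Let $\zeta\ge0$ be stationary, ergodic and integrable. Almost surely:

(E1): $\sum_{t\le n}(\zeta(t)-a_t)^+=o(n)$ whenever $a_t\to\infty$, and the sum of $\zeta$ up to $n$ over any set of density zero is $o(n)$.

(E2): $\sum_j\big|\sum_{t\in\text{round }j}(\zeta(t)-\mathbb E\zeta)\big|=o(n_r)$, where $j$ ranges over the rounds of the first $r$ epochs.

For (E1), truncate $\zeta$ at a fixed level. For (E2), replace $\zeta$ by its moving average over $q$ slots. The error comes from slots within $q$ of the end of a round, and is $o(n_r)$ by (E1). The mean distance of the moving average from $\mathbb E\zeta$ tends to zero as $q\to\infty$.

**Proof of Theorem 4.1:** By Lemmas 6.1 and 5.1, the results of Section 7 apply. By (P4), $\Gamma\le b_r$ throughout epoch $r$. Put $V:=(0,V_1,\dots,V_d)$ and $\bar w_r:=(1,\bar\lambda_r)$. Let $\mathcal L_r$ be the average of $w(j)\cdot(y(j)-V)$ over the first $n_r$ slots, each round being weighted by its length.

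**Step 1: Comparison with a fixed rule.** Almost surely, for every finite rule $e$,

$$\mathcal L_r\le\bar w_r\cdot(y^e-V)+\Lambda_r\,o(1).\tag{8.1}$$

To see this, fix $e$ and let $r$ be large. Let $y^{e,p}(j)$ be the capped average cost that expert $(e,p)$ would incur in round $j$, from the actual state at its start. Given the input, this depends only on earlier choices. The bound for Exp3.P and the Borel-Cantelli lemma show that, for all large $r$ and all $p$,

$$\sum_{j\in\text{epoch }r}w(j)\cdot\big(y(j)-y^{e,p}(j)\big)\le\kappa\Lambda_rb_r^3\sqrt r.\tag{8.2}$$

Let $\tau_j$ be the length of the shortest $b_r$-clearing initial segment of round $j$, with $\tau_j=r$ if there is none. After $\tau_j$ slots, the expert has excess at most its own parameter $M$. This follows from (P3) if it has not deviated, and from (P4) if it has.

Call the first $\tau_j+T_e$ and the last $T_e$ slots of the round *exceptional*. Every other slot belongs to an execution whose cost is bounded by $\Phi^e$. Averaging over $p$ gives, coordinatewise,

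$$\frac r{T_e}\sum_py^{e,p}(j)\le\frac1{T_e}\sum_{s\in\text{round }j}\Phi^e(s)+\kappa\sum_{t\text{ exceptional}}(W(t)+b_r).\tag{8.3}$$

Lemma 5.1 with $m=\lceil r^{4/5}\rceil$ yields $\mathbb E\tau_j\le\kappa b_rr^{4/5}$. If $\nu_r$ is the number of exceptional slots in epoch $r$, then $\sum_rb_r\,\mathbb E\nu_r/r^3<\infty$. By Kronecker's lemma, $\sum_{i\le r}b_i\nu_i=o(n_r)$ a.s.

With (E1), the last terms of (8.3) therefore add up to $o(n_r)$. By (E2), the first terms on the right differ from $ry^e$ by amounts whose norms add up to $o(n_r)$. All weights used so far satisfy $|w(j)|\le1+d\Lambda_r$, so (8.1) follows from (8.2) and (8.3).

**Step 2: The multipliers.** Fix $\lambda\in[0,\Lambda_r]^d$. Expanding the squared Euclidean distance from $\lambda(j+1)$ to $\lambda$ in (4.1) and summing over the epoch gives, as in [21],

$$\sum_{j\in\text{epoch }r}\big((1,\lambda)-w(j)\big)\cdot(y(j)-V)\le\kappa\Lambda_rb_r^4\sqrt r.\tag{8.4}$$

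The choice $\lambda=0$ shows that $\mathcal L_r\ge-\Lambda_r\,o(1)$.

Suppose $\Lambda_r\to\infty$. Along a subsequence of the epochs at which it is raised, $\bar w_r/\Lambda_r$ converges to some $\theta\ge0$ with $\theta_0=0$ and $\theta\ne0$. By (8.1), $\theta\cdot(y^e-V)\ge0$ for every $e$. By Lemma 7.3, $\theta\cdot(y-V)\ge0$ for every attainable $y$, which contradicts strict feasibility.

Hence, almost surely, $\Lambda_r$ eventually equals some finite $\Lambda$, and all coordinates of $\bar\lambda_r$ are eventually at most $\Lambda/2$.

**Step 3: Identification of the limit.** By (P2) and (E1), capping at $b_r^2$ changes the cumulative costs by $o(n_r)$. Use (8.4) with the best fixed $\lambda\in[0,\Lambda]^d$, and then (8.1). For every $e$,

$$\bar c_0(n_r)+\Lambda\sum_{i=1}^d(\bar c_i(n_r)-V_i)^+\le\bar w_r\cdot(y^e-V)+o(1).$$

In particular, $\bar c(n_r)$ is bounded. Let $(y,\lambda)$ be a limit point of $(\bar c(n_r),\bar\lambda_r)$, and put $G(\lambda):=\inf_e(1,\lambda)\cdot(y^e-V)$. The last display and Lemma 7.3 give

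$$y_0+\Lambda\sum_{i=1}^d(y_i-V_i)^+\le G(\lambda)\le y_0+\sum_{i=1}^d\lambda_i(y_i-V_i).$$

Since $\lambda_i\le\Lambda/2$, this forces $y_i\le V_i$ for $1\le i\le d$, and $y_0\le G(\lambda)$. Lemma 7.3 now gives $G(\lambda')\le y_0$ for all $\lambda'\ge0$. Thus $y_0$ equals the constant $G^*:=\sup_{\lambda'\ge0} G(\lambda')$.

The costs are nonnegative and $n_{r+1}/n_r\to1$. Hence $\bar c_0(n)\to G^*$ and $\limsup_n\bar c_i(n)\le V_i$ a.s., so that $J^*\le G^*$. Lemma 7.3, applied to attainable vectors that meet the constraints, gives $G^*\le J^*$.

Finally, in a disjoint union of chains, a completed schedule serves every non-empty chain. Then $|X(n)|\le W(n)$, so $\bar c(n)$ is uniformly integrable, and the statement on $J^E$ follows. Δ

## 9. NETWORKS THAT ARE NOT HIERARCHICAL:

A *word* is a finite string of arrival vectors. Concatenating i.i.d. words of finite mean length, with the origin placed uniformly in a length-biased word, produces a stationary ergodic process.

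**Proof of Theorem 4.2:** Take $Q$ from Lemma 3.1. Constants depend only on $\mathcal U$, $c$ and $\mu$.

**Step 1: The traffic.** Let $j$ range over the integers $j\ge j_0$, where $64^{j_0}\min_k\mu_k\ge1$ and $j_0\ge1$. Put $m=m_j:=4^j$, and fix *secrets* $p_j\in Q$. Word $j$ consists of

- a *burst*, which is one slot bringing $\lceil\mu_km^3\rceil$ packets to each $k\in Q$;
- a *first phase* of $m^3$ slots without arrivals;
- a *second phase* of $m^4$ slots, the first $t$ of which bring $\lfloor\mu_{p_j'}t\rfloor$ packets to queue $p_j'$ and none elsewhere.

Word $j$ has probability $\omega_j:=\eta\,2^{-j}m_j^{-6}$, where $\eta$ is small. The remaining probability goes to a single slot without arrivals. The mean word length is at most $\kappa$, and $\mathbb E|A(0)|^2\le\kappa\eta$.

For an occurrence of word $j$, define

$$F:=\sum_{k\in Q}\big|\text{work of the burst at }k-m^3\big|+\max_{t\le m^4}\big|\text{work brought by the first }t\text{ slots of the second phase}-t\big| .$$

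By Doob's inequality, $\mathbb EF^2\le\kappa m^4$.

**Step 2: An informed policy.** A burst reveals $j$, and so reveals $p=p_j$ to a controller that knows the law. The order of service within a queue does not affect the law of $X$, so this controller may give precedence to the packets of the current word.

It serves $p$ during the first phase. During the second phase it serves $p'$, together with one queue of $Q\setminus\{p\}$ that still holds packets of the word. This is allowed by Lemma 3.1(b). Packets left at the end of a word join a reserve, which receives one attempt in the first slot of every word.

During the second phase, the work of the word in $\{p,p'\}$ never exceeds $4F+1$. Its work in $Q\setminus\{p\}$ is at most $Km^3+F$, and drains at unit rate. Summed over the slots of the word, its work is therefore at most

$$\kappa\big[(m^3+F)^2+m^4(F+1)\big],$$

which has mean at most $\kappa m^6$. The work $\zeta$ left to the reserve is at most $\kappa(m^3+F)$. After averaging over the word, both the summed work and $\zeta^2$ have mean at most $\kappa\eta$.

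At the starts of words, the work in reserve obeys $R_{i+1}=(R_i-1)^++\zeta_i$. For small $\eta$, its stationary mean is at most $\mathbb E\zeta^2/(1-\mathbb E\zeta)\le\kappa\eta$. Since $R_i$ is independent of the length of word $i$, the stationary mean of the total work is at most $\kappa\eta$. The system started empty has no more work than the stationary one. Hence all $J_i$ and $J_i^E$ are at most $\kappa\eta$, whatever the secrets.

**Step 3: The policy $\pi$.** Draw the secrets independently and uniformly from $Q$. Condition on the sequence of word indices and on their positions, which do not depend on the secrets. For each $j$ other than the index of the word covering slot 1, consider its first occurrence after time 1.

Since $Q\notin\mathcal U$, some queue $q_j\in Q$ is scheduled at most $m^3-m^3/K$ times in the first phase. Nothing observed by the end of that phase depends on $p_j$. Taken in chronological order, the events $\{p_j=q_j\}$ thus each have conditional probability $1/|Q|$, and infinitely many of them occur a.s.

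By the Borel-Cantelli lemma, almost surely for all large $j$, this occurrence has $F\le m^3/(4K)$ and contains no packet of size above $j^2$. Suppose that also $p_j=q_j$. By Lemma 3.1(a), the set $\{p_j,p_j'\}$ receives at most one attempt per slot. Throughout the second phase, the work of the word in this set is at least $m^3/K-2F\ge m^3/(2K)$. Hence

$$\sum_{t\in\text{second phase}}|X(t)|\ge\frac{m^7}{2Kj^2}.\tag{9.1}$$

Almost surely for all large $j$, word $j$ is among the first $j^2/\omega_j$ words. By the law of large numbers it then ends before time $\kappa j^2/\omega_j$. Infinitely often, the average backlog therefore exceeds $\eta2^j/(\kappa j^4)$. By Fubini's theorem, the almost sure assertion holds for almost every sequence of secrets.

For the assertion on expectations, put $t_j:=\lceil\kappa/\omega_j\rceil$ with $\kappa$ large. Let $E_j$ be the event that the first occurrence of word $j$ ends by $t_j$ and satisfies (9.1). For large $j$, $\mathbb P(E_j)\ge1/(2K)$. By the reverse Fatou lemma, $\limsup_j\mathbb P(E_j\mid\text{secrets})>0$ on a set of secrets of positive probability. On $E_j$, the average backlog at time $t_j$ is at least $\eta2^j/(\kappa j^2)$. Almost every sequence in this set thus yields both assertions. Δ

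## 10. NOISELESS CHANNELS:

**Proof of Theorem 4.3(a):** Noise was used only for (5.2) and for the last term of (8.3). Taking expectations in the recursion for $W_k$ gives $\mathbb P(W_k=0)=1-\mathbb E\hat S_k>0$. Then (5.2) follows from ergodicity.

Under completed schedules, $|X|\le W$, and a chain with last element $k$ is empty whenever $W_k=0$. In Step 1 of Section 8, $\tau_j$ may therefore be defined by a 0-clearing segment, and $b_r$ may be dropped from the last term of (8.3). The exceptional slots have upper density at most $\delta(0,q)$ for every $q$, hence density zero. Now (E1) applies, and the rest of the proof is unchanged. Δ

**Proof of Theorem 4.3(b):** Theorem 4.2 covers the networks that are not hierarchical. In the remaining case some queue $o$ has two incomparable successors $p$ and $q$. Take $c_0(x)=|x|+x_p$, and suppose that $\pi$ is optimal for all the arrival processes in the statement.

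Besides the single silent slot, two kinds of words are used. Both begin with a slot that brings $n$ packets to each of $o$ and $p$. A *plain* word of size $n$ continues with $2n$ silent slots. A *trap* continues with $n$ silent slots, then $T$ slots that each bring one packet to $q$, and then $2n+T$ silent slots. Any policy with completed schedules that starts a word empty also ends it empty. Under $f$, a plain word costs at most $\kappa n^2$ and a trap at most $\kappa(n^2+T)$.

Call $\pi$ *greedy* on a word if it schedules $p$ in all $n$ slots after the first. If it is greedy on a trap, then $\{o,q\}$ holds at least $n$ packets for $T$ slots.

Consider a finite dictionary whose only word of size $n$ is plain. Let $v$ be the least expected cost of one word from the empty state, over non-anticipating policies. Completed schedules achieve $v$ in every word. By monotonicity, the cost of $\pi$ in a word is at least that of the same schedules applied from the empty state. On a word of size $n$, failing to be greedy raises the latter by at least one above its minimum. The strong law for martingales and the optimality of $\pi$ imply that *$\pi$ is a.s. greedy on a fraction tending to one of the words of size $n$*.

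The dictionary is now built in stages, starting from the silent slot alone. At stage $j$, choose a small $\epsilon_j$ and a new size $n\ge j/\epsilon_j$. Move probability $\omega:=\epsilon_j/n^2$ from the silent slot to the plain word of size $n$. Then turn each such word, independently with probability $\theta$, into a trap with $T=\lfloor\epsilon_j/(\theta\omega)\rfloor$. The changes in word probabilities, weighted by word length, total at most $\kappa\epsilon_j$.

Except with probability $\kappa\epsilon_j$, the processes with and without the new traps can be coupled to agree through the first $n+1$ slots of the first new trap. The rank of this trap among the words of size $n$ is geometric with parameter $\theta$, and independent of the system without the new traps. As $\theta\to0$, the probability that $\pi$ is greedy on the word of this rank therefore tends to one.

For small $\epsilon_j$ and $\theta$, with probability at least $1/2$, the first new trap thus ends by a time $t_j\le\kappa/(\theta\omega)$ and finds $\pi$ greedy. On that event,

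$$\bar c_0(t_j)\ge nT/t_j\ge j/\kappa.\tag{10.1}$$

A later stage $i$ changes the law of the first $t_j$ slots by at most $\kappa t_j\epsilon_i$ in total variation. Choose the $\epsilon_i$ so that, for every $j$, these changes add up to at most $1/4$, and so that $\sum_i\epsilon_i$ is small.

The limiting dictionary has finite mean word length and $\mathbb E|A(0)|<1$. The cost of $f$ under it is at most $\kappa\sum_i\epsilon_i$, so $J^*<\infty$. Yet (10.1) has probability at least $1/4$ for each $j$, and so holds for infinitely many $j$ with probability at least $1/4$. Thus $J_0(\pi)=\infty$, a contradiction. Δ
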